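\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title[The least depth of delayed feedback]{On the least depth of delayed feedback for cycles with several negative multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stabilization of a $T$-cycle, $T\ge2$, of a map $f:\mathbb{R}^d\to\mathbb{R}^d$ by the delayed feedback control
$$x(n+1)=a_1f(x(n))+a_2f(x(n-T))+\cdots+a_Nf(x(n-(N-1)T)),$$
where the $a_j$ are real and sum to $1$. Suppose that the multipliers outside the open unit disc are negative numbers $\mu_1<\cdots<\mu_k$, with $k$ fixed. We find the least depth $N$ up to a factor $1+o(1)$ as $\mu_k\to-\infty$, uniformly in $T$ and in the other multipliers. The formula involves the lengths of $k-1$ closed geodesics in a punctured plane. For long cycles of this kind, with $k$ distinct positive limiting Lyapunov exponents, the least depth is asymptotic to an explicit multiple of $T^{2k-1}$.
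\end{abstract}

\maketitle

\section{Introduction}

Since the work of Ott, Grebogi, and Yorke \cite{ogy}, a standard way to control a chaotic system has been to make one of its unstable cycles attracting. Pyragas \cite{pyragas} proposed doing this with delayed feedback, which does not require the location of the cycle. For discrete systems, Morg\"ul \cite{morgul} reduced the success of such feedback to the Schur stability of a polynomial, that is, to all of its roots lying in the open unit disc $\D$.

Our starting point is the paper \cite{dhks} of Dmitrishin, Hagelstein, Khamitova, and Stokolos on the controlled system
$$x(n+1)=\sum_{j=1}^N a_jf\bigl(x(n-(j-1)T)\bigr),\qquad a_1+\cdots+a_N=1 .$$
We call the real numbers $a_j$ the \emph{gains} and $N$ the \emph{depth}. The gains \emph{stabilize} a $T$-cycle of a $C^1$ map $f$ if the Jacobian of the controlled system over one period has spectral radius less than $1$. The main theorem of \cite{dhks} says that, for a scalar cycle with multiplier $\mu$, this Jacobian has characteristic polynomial
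$$p_\mu(\lambda)=\lambda^{(N-1)T+1}-\mu\,(a_1\lambda^{N-1}+\cdots+a_N)^T .$$
Khamitova \cite{kh} (see also \cite[\S3]{dst}) showed that in $\mathbb{R}^d$ the characteristic polynomial is the product of the $p_\mu$ over the multipliers of the cycle, which are the eigenvalues of the derivative of the $T$-th iterate of $f$. These theorems test a given set of gains. The problem posed at the end of \cite{dhks} is to find, for $T\ge2$, the least depth at which some gains pass the test.

Later work has concentrated on gains that serve a whole interval $(\mu,1)$ of multipliers. It is proved in \cite{dhkks} that such gains exist if $|\mu|<\cot^2\frac{\pi}{2(N+1)}$ when $T=1$, and if $|\mu|<N^2$ when $T=2$, and that both thresholds are sharp. For $T\ge3$ a threshold of order $N^2$ is conjectured in \cite{dst}. Closest to the present paper is that of Solyanik \cite{sol}, who recast stabilization as a question about the values omitted by a polynomial in the disc. For $T=1$ and complex gains he found exactly which single multipliers can be stabilized at depth $N$. He also gave orders of magnitude for the depth when the multipliers fill a segment, a disc, or a sector.

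We wish to solve the problem asymptotically for an entire spectrum, and to do so uniformly in $T$. Uniformity matters because the multipliers of a fixed Lipschitz map can become large only when the period does. Let $\bmu=(\mu_1,\dots,\mu_k)$, where $\mu_1<\cdots<\mu_k<-1$. Denote by $N_T(\bmu)$ the least depth at which one set of gains makes $p_{\mu_1},\dots,p_{\mu_k}$ Schur stable. Define $N_T^*(\bmu)$ in the same way, requiring also that $p_\mu$ be Schur stable for every $\mu\in\D$. If the multipliers of a cycle outside $\D$ are exactly the $\mu_j$, then the least depth that stabilizes it lies between $N_T(\bmu)$ and $N_T^*(\bmu)$.

Remove from the plane the solutions $v$ of the equations $\mu_jv^T=1$. They lie on $k$ concentric circles. Give what remains its hyperbolic metric of curvature $-1$, and let $\ell_j$ be the length of the closed geodesic homotopic to a concentric circle lying between the $j$-th and the $(j+1)$-st. Our main result is that, for fixed $k$ and $\mu_k\to-\infty$, both $N_T(\bmu)$ and $N^*_T(\bmu)$ are asymptotic to
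\begin{equation}\label{main}
\frac1{2\pi}\cot\frac{\pi}{2T}\;\arccosh^2\bigl(|\mu_k|^{1/T}\bigr)\prod_{j=1}^{k-1}\coth^2\frac{\ell_j}{4T},
\end{equation}
uniformly in $T\ge2$ and in $\mu_1,\dots,\mu_{k-1}$. If the ratios $\mu_j/\mu_{j+1}$ also tend to infinity, \eqref{main} may be replaced by
\begin{equation}\label{explicit}
\frac1{2\pi}\cot\frac{\pi}{2T}\;\arccosh^2\bigl(|\mu_k|^{1/T}\bigr)\prod_{j=1}^{k-1}\Bigl(\frac{2}{\pi^2}\log\frac{\mu_j}{\mu_{j+1}}\Bigr)^2 .
\end{equation}

We derive the lower bound in Section 2 and construct matching gains in Section 3. In Section 4 we apply the result to long cycles.

\section{Derivation of the lower bound for the depth}

Put $q(z)=a_1+a_2z+\cdots+a_Nz^{N-1}$. The substitution $z=1/\lambda$ gives Solyanik's criterion: $p_\mu$ is Schur stable if and only if $\mu zq(z)^T\ne1$ on $\overline\D$. Set $e_j=|\mu_k|/\mu_j$, so that
\begin{equation}\label{E}
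E=\{e_1,\dots,e_k\},\qquad 0>e_1>\cdots>e_k=-1 .
\end{equation}
Then $N_T(\bmu)\le N$ exactly when there is a real polynomial $Q$ of degree less than $N$ such that
\begin{equation}\label{crit}
F(z)=zQ(z)^T\ \text{ omits $E$ on $\overline\D$},\qquad F(1)=|\mu_k| .
\end{equation}
The gains are the coefficients of $Q/Q(1)$. If in addition $|F|\le F(1)$ on $\overline\D$, then $N_T^*(\bmu)\le N$.

We first describe the covering map to which every such $F$ is subordinate. For $k=1$ the underlying hyperbolic metric is the one used by Kraus and Roth \cite{kr} in their Schottky theorem for functions omitting the roots of unity.

Let $\HH=\{\Re w>0\}$, let $E$ be any set as in \eqref{E}, and allow $2\le T\le\infty$. For finite $T$, let $\Pi$ be a universal covering of $\Omega=\{v:v^T\notin E\}$ by $\HH$, and put $\cH=\Pi^T$. For $T=\infty$, let $\cH$ be a universal covering of $\C\setminus(E\cup\{0\})$ by $\HH$.

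The edges of the sector $0<\arg v<\pi/T$ are fixed by reflections of $\Omega$, so they consist of geodesics. The sector therefore lifts to a convex hyperbolic polygon $\Delta$, with an angle $\pi/T$ over the origin and ideal vertices over the punctures. For $T=\infty$ we lift the upper half-plane instead, and all vertices are ideal. In both cases $\cH$ maps $\Delta$ conformally onto the upper half-plane and is continued to $\HH$ by repeated reflection.

We normalize $\cH$ so that the vertex over $\infty$ is $\infty$, and the sides over $(0,\infty)$ and $(-\infty,-1)$ lie on $\Im w=0$ and $\Im w=\pi$. Then $\cH$ has period $2\pi i$. The vertices over $e_1,\dots,e_k$ are $iy_1,\dots,iy_k$, where $0<y_1<\cdots<y_k=\pi$. The angle condition places the vertex over $0$ at the real point
$$\kappa=y_1\tan\frac{\pi}{2T}.$$
Thus $\Delta$ is the half-strip $\{\Re w>0,\ 0<\Im w<\pi\}$ with $k$ discs removed. These discs are centred on the imaginary axis and have radii at most $\pi$. For $j<k$, let $\delta_j$ be the hyperbolic distance between the sides over $(0,\infty)$ and $(e_{j+1},e_j)$.

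\begin{lem}\label{polygon}
\textup{(a)} We have $y_1=\pi\prod_{j<k}\tanh^2(\delta_j/2)$. For finite $T$, $\ell_j=2T\delta_j$.

\textup{(b)} If $\Re w\ge7$, then $\Re w-7\le\log|\cH(w)|\le\Re w$. Every nonzero value $u$ of $\cH$ is taken at a point with $\Re w\ge\log|u|$. For $T=\infty$, the function $|e_1|/\cH(\pi y_1/w)$ also has these properties and has period $2\pi i$.

\textup{(c)} Every zero of $\cH$ has real part at most $\kappa$.

\textup{(d)} Let $T$ be finite, let $P$ be holomorphic on a simply connected domain $\mathcal O\ne\C$, and let $P^T$ omit $E$. Then $P^T=\cH\circ g$ for a holomorphic $g:\mathcal O\to\HH$, and the preimage chosen by $g$ at one point may be prescribed. If $P^T$ carries a path $\Gamma$ through the upper half-plane from $(0,\infty)$ to $(e_{j+1},e_j)$, then $\delta_j$ is at most the hyperbolic length of $\Gamma$ in $\mathcal O$. In particular,
\begin{equation}\label{collar}
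\delta_j\le\frac{\pi^2}{\log(e_{j+1}/e_j)} .
\end{equation}
\end{lem}

\begin{proof}
(a) The common perpendicular of the two sides lies on the circle $|w|=\sqrt{y_jy_{j+1}}$, whose radius exceeds $\kappa$. Its length satisfies $\cosh\delta_j=(y_{j+1}+y_j)/(y_{j+1}-y_j)$, that is, $y_j/y_{j+1}=\tanh^2(\delta_j/2)$. It projects to a geodesic arc that crosses the sector and meets both edges at right angles. The $2T$ reflected copies of this arc form the closed geodesic of length $\ell_j$.

(b) By reflection in the straight sides, $\cH(\log\xi)$ maps a domain lying between $\{|\xi|>e^\pi\}$ and $\{|\xi|>1\}$ conformally onto $\C\setminus[-1,0]$. Let $\mathcal G$ be the Green function of this slit plane with pole at infinity. Monotonicity of Green functions gives
$$\Re w-\pi\le\mathcal G(\cH(w))\le\Re w$$
on the closure of $\Delta$ and on its mirror image in the real axis. The Joukowski map gives $\sinh^2(\mathcal G(u)/2)\le|u|\le\cosh^2(\mathcal G(u)/2)$. With periodicity, this proves the first two claims. For $T=\infty$, the function $|e_1|/\cH(\pi y_1/w)$ is the normalized covering associated with the set $\{|e_1|/e_j\}$.

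(c) For $T=\infty$ there are no zeros. Otherwise the zero set is discrete, periodic, and contained in $\Re w\le\pi$, so some zero has maximal real part. By reflection we may take it in $0\le\Im w\le\pi$. It cannot lie inside a removed disc, since inversion would give a zero with larger real part. So it lies in $\overline\Delta$ and equals $\kappa$.

(d) Multiply $P$ by a suitable $T$-th root of unity and lift it through $\Pi$. The path $g(\Gamma)$ joins the two relevant sides of a copy of $\Delta$, and $g$ does not increase hyperbolic length. For \eqref{collar}, take $P(\zeta)=e^{\zeta/T}$ on the strip $\log|e_j|<\Re\zeta<\log|e_{j+1}|$, and let $\Gamma$ be the part of its midline with $0\le\Im\zeta\le\pi$.
\end{proof}

By (a), the quantity \eqref{main} equals $A^2/(2\kappa)$, where
$$L=\log|\mu_k|,\qquad A=\arccosh e^{L/T}.$$

The next lemma is a form of the result of C\'ordova and Ruscheweyh \cite{cr} on polynomials that omit a disc. We include a proof by Schur's algorithm.

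\begin{lem}\label{schur}
Let $S\ge1$ be a trigonometric polynomial of degree less than $m$, and let $S(0)\ge\cosh^2a$ with $a\ge0$. Then
$$\frac1{4\pi}\int_{-\pi}^{\pi}\log S(\theta)\,d\theta\ge m\log\cosh\frac am .$$
\end{lem}

\begin{proof}
By the Fej\'er--Riesz theorem, $S=|U|^2$ and $S-1=|V|^2$ on the unit circle, where $U,V$ are polynomials of degree less than $m$ and $U$ has no zero in $\overline\D$. We claim that there are $t_1,\dots,t_m\ge0$ with
$$|U(0)|=\prod\cosh t_j,\qquad |U(1)|+|V(1)|\le e^{t_1+\cdots+t_m}.$$

This is clear for $m=1$. For $m>1$, note that $|V|<|U|$ on $\overline\D$ by the maximum principle. Multiplying by unimodular constants, arrange that $U(0)>0$ and $V(0)=U(0)\tanh t$ with $t\ge0$. Define polynomials $U_1,V_1$ by
$$U_1=U\cosh t-V\sinh t,\qquad zV_1=V\cosh t-U\sinh t .$$
Then $U_1$ has no zero in $\overline\D$, $U_1(0)=U(0)/\cosh t$, $\deg V_1<m-1$, and $|U_1|^2-|V_1|^2=1$ on the circle. The coefficient of $e^{i(m-1)\theta}$ in this identity shows that $\deg U_1<m-1$. Since $|U(1)|+|V(1)|\le e^t(|U_1(1)|+|V_1(1)|)$, the claim follows by induction.

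The left side in the lemma equals $\log|U(0)|$, and $|U(1)|+|V(1)|\ge e^a$. Hence $\sum t_j\ge a$, and the convexity of $\log\cosh$ finishes the proof.
\end{proof}

\begin{thm}\label{lower}
There is an absolute constant $C$ such that, for all integers $T\ge2$, $k\ge1$ and all $\mu_1<\cdots<\mu_k<-1$,
$$N_T(\bmu)\ge(1-CL^{-1/5})\,\frac{A^2}{2\kappa}.$$
\end{thm}

\begin{proof}
Let $F=zQ^T$ satisfy \eqref{crit} with $\deg Q<N$. All constants in this proof are absolute, and we may assume that $L$ is large. The asserted bound increases with $L$ wherever it is positive, so we may redefine $L$ as $\log\max_{\overline\D}|F|$, and $A$ accordingly. From here on we use neither the value $F(1)$ nor the reality of $Q$. Put
$$\chi=L/T,\qquad\tau=T\kappa\le2\pi,\qquad N_0=\frac{A^2}{2\kappa}\asymp\frac{L(1+\chi)}{\tau}.$$
We may assume $N\le N_0$. Let $P(\zeta)=\zeta Q(\zeta^T)$, so that $P(\zeta)^T=F(\zeta^T)$ and $\deg P\le NT$.

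\emph{Step 1: moving into the disc.} Let $|P|$ attain its maximum $e^\chi$ at $\zeta_0$, $|\zeta_0|=1$. The number $s=\zeta_0P'(\zeta_0)/P(\zeta_0)$ is nonnegative, and it is also the value of $zF'/F$ at $\zeta_0^T$. Choose $\omega$ with $\omega^T=-1$ and $u:=\omega/P(\zeta_0)=e^{-\chi+i\beta}$, where $|\beta|\le\pi/T\le\chi$. Then $|1-u|^2\le2\chi^2$, so
$$\Re\frac1{1-u}=\frac12+\frac{1-|u|^2}{2|1-u|^2}\ge\frac1{8\min(1,\chi)} .$$
Since all zeros of $P-\omega$ lie outside $\overline\D$,
$$s\,\Re\frac1{1-u}=\Re\frac{\zeta_0P'(\zeta_0)}{P(\zeta_0)-\omega}\le\frac{NT}2 .$$
Hence $s\le4NT\min(1,\chi)\le CL^2/\tau$.

The function $\eta\mapsto\log\max_{|z|=e^{-\eta}}|F|$ is convex, and its right derivative at $0$ is at least $-s$. It is therefore at least $L-s\eta$. Fix $\eta=\tau L^{-6/5}$. After a rotation of $z$, which preserves the form $zQ^T$, we have
$$\log|F(e^{-\eta})|\ge L':=L-CL^{4/5}\ge L/2 .$$

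\emph{Step 2: an estimate on a short arc.} By Lemma \ref{polygon}(b)--(d), $P^T=\cH\circ g$ on $\D$, with $\Re g(e^{-\eta/T})\ge L'$ and $\Re g(0)\le\kappa$. Put
$$v(\theta)=\Re g\bigl(e^{(-\eta+i\theta)/T}\bigr),\qquad S(\theta)=\bigl|P\bigl(e^{(-\eta+i\theta)/T}\bigr)\bigr|^2 .$$
Then $S=e^{-2\eta/T}|Q(e^{-\eta+i\theta})|^2$ is a trigonometric polynomial of degree less than $N$.

The hyperbolic distance in $\HH$ from $\eta$ to $\eta-i\theta$ is at most $\log J(\theta)$, where $J(\theta)=(1+|\theta|/\eta)^2$. Harnack's inequality for $\Re g(e^{-w/T})$ gives $v\ge L'/J$. Thus $v\ge8$ for $|\theta|\le\theta_0:=\eta\sqrt L/8$. By Lemma \ref{polygon}(b), $0\le\frac T2\log S\le v$ on this arc. Since $v>0$ everywhere,
\begin{equation}\label{mass}
\frac1{4\pi}\int_{-\theta_0}^{\theta_0}\log S\le\frac1{2\pi T}\int_{-\pi T}^{\pi T}v=\Re g(0)\le\kappa .
\end{equation}
Next apply the Schwarz--Pick lemma to $e^{-\chi}P(e^{-w/T})$, which maps $\HH$ into $\D$. As $S(0)\ge1$, it gives
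$$0\le1-e^{-2\chi}S(\theta)\le J(\theta)\bigl(1-e^{-2\chi}S(0)\bigr)\le2\chi J(\theta).$$
The number $1-e^{-2\chi}$ lies in the same range. So for all $\theta$,
\begin{equation}\label{tail}
|S(\theta)-1|\le2\chi e^{2\chi}J(\theta).
\end{equation}

\emph{Step 3: localization.} Let $\nu=\lceil(2\chi+3\log L)/\theta_0\rceil$. Since $\theta_0=\tau L^{-7/10}/8$, we have $\nu\le CL^{-1/5}N_0$. With $\mathsf T_\nu$ the Chebyshev polynomial, put
$$\Phi(\theta)=\Bigl(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Bigr)^2,\qquad
\Psi(\theta)=\Bigl(\frac{\mathsf T_\nu(\cos\frac\theta2/\cos\frac{\theta_0}2)}{\mathsf T_\nu(1/\cos\frac{\theta_0}2)}\Bigr)^2 .$$
These trigonometric polynomials have degree at most $\nu$, take values in $[0,1]$, and equal $1$ at $0$. The mean value of $\Phi$ is $1/\nu$.

For $\theta_0\le|\theta|\le\pi$ we have $J\Phi\le4\pi^2/(\nu\eta)^2\le L$. We also have $\Psi\le4e^{-\nu\theta_0}$ there, because $1/\cos\frac{\theta_0}2\ge\cosh\frac{\theta_0}2$. By \eqref{tail}, $|S-1|\Phi\Psi\le1/T$ for these $\theta$. Consequently
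$$\widetilde S=1+\Phi\cdot\bigl((S-1)\Phi\Psi+1/T\bigr)$$
is at least $1$ everywhere, and its degree is less than $N+3\nu$. It is at most $S(1+\Phi/T)$ on the arc and at most $1+2\Phi/T$ off it. By \eqref{mass},
$$\frac1{4\pi}\int_{-\pi}^\pi\log\widetilde S\le\kappa+\frac1{T\nu}\le\kappa(1+L^{-1/5}).$$
Moreover $\widetilde S(0)\ge e^{2L'/T}\ge\cosh^2(AL'/L)$, by the convexity of $\log\cosh$.

Apply Lemma \ref{schur} with $m=\max(N+3\nu,\lceil N_0/2\rceil)$. Since $(A/m)^2\le8\kappa/N_0\le C/L$ and $\log\cosh x\ge\frac{x^2}2(1-x^2)$, we get $m\ge(1-CL^{-1/5})N_0$. For large $L$ this forces $m=N+3\nu$, and the theorem follows.
\end{proof}

\section{Construction of asymptotically optimal gains}

The polynomial $F$ must grow from $0$ to $|\mu_k|$ while avoiding $E$. We build it from factors that act at successively smaller distances from $z=1$. There is one factor for each cluster of points of $E$, one for each gap between clusters, and a final factor that accounts for almost all of the degree.

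Write $h(z)=(1+z)/(1-z)$, and call a function \emph{real} if it commutes with complex conjugation. The first lemma supplies the factors for the clusters.

\begin{lem}\label{walls}
Let $E$, $2\le T\le\infty$ and $y_1$ be as in Section 2, and let $0<\epsilon<1$.

\textup{(a)} Put $\tau_0=y_1T\tan\frac{\pi}{2T}$, read as $\pi y_1/2$ if $T=\infty$, and put $\alpha=(1-\epsilon)\tau_0$. There is a function $b$ with $b(1)>1$ such that $b(z)e^{\alpha h(z)}$ omits $E$ on $\overline\D\setminus\{1\}$. For finite $T$, $b=zB^T$ with $B$ a real polynomial. For $T=\infty$, $b=ze^p$ with $p$ real and holomorphic near $\overline\D$.

\textup{(b)} Let $T=\infty$ and $\alpha=\pi y_1/(1+\epsilon)^2$. There is a function $b=e^p$, with $p$ real and holomorphic near $\overline\HH\cup\{\infty\}$, such that $b(0)<|e_1|$, $b(\infty)>1$, and $b(w)e^{\alpha w-1/w}$ omits $E$ on $\overline\HH\setminus\{0\}$.
\end{lem}

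\begin{proof}
(a) For finite $T$, reflection in the two sides through $\kappa$ shows that $\Pi(\kappa h(\zeta))=\zeta H_0(\zeta^T)$ with $H_0$ real and holomorphic in $\D$. Put
$$H(z)=zH_0(z)^T=\cH(\kappa h(z^{1/T})).$$
For $T=\infty$, put $H(z)=\cH(-\pi y_1/\log z)$. By Lemma \ref{polygon}(b) this is single valued and has a simple zero at the origin, and it has no other zeros.

In both cases $H$ omits $E$ and is positive on $(0,1)$. The argument of $\cH$ is $\tau_0h(z)+o(1)$ as $z\to1$. Hence $\log|H|\ge\tau_0\Re h-8$ wherever $\Re h$ is large.

Define $\phi:\overline\D\setminus\{1\}\to\D$ by $h(\phi)=(1-\epsilon)h(z)+\epsilon(1-z)^{-1/2}$. Then
$$\frac{2\phi}{z(1-\phi)}=\frac{2(1-\epsilon)}{1-z}+\frac{\epsilon}{\sqrt{1-z}\,(1+\sqrt{1-z})}$$
has positive real part, so $\phi/z$ is holomorphic and has no zeros. The function $b^0=H(\phi)e^{-\alpha h}$ is therefore $z$ times a $T$-th power, or $z$ times an exponential if $T=\infty$. It is continuous on $\overline\D\setminus\{1\}$. It tends to $\infty$ at $1$, because $\Re(1-z)^{-1/2}$ does.

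Take $b(z)=b^0(\rho z)$ with $\rho<1$. On a fixed neighbourhood of $1$ in $\overline\D$ we have $|b|>2$ for all $\rho$ close to $1$, while $|e^{\alpha h}|\ge1$. On the remaining compact set, $be^{\alpha h}\to H(\phi)$ uniformly as $\rho\to1$. So $be^{\alpha h}$ omits $E$ when $\rho$ is close to $1$. For finite $T$, the same reasoning lets us replace the real $T$-th root of $b/z$ by a Taylor polynomial of high order.

(b) Define $\phi$ by
$$\frac1u=\frac1w+\frac{\epsilon}{\sqrt w\sqrt{1+w}},\qquad
\phi(w)=\frac{\pi y_1}{1+\epsilon}\Bigl(u+\frac{\epsilon u}{\sqrt{1+u}}\Bigr).$$
Both $u$ and $\phi$ map $\overline\HH\setminus\{0\}$ into $\HH$. For some $c>0$,
$$\phi=\alpha w+c\sqrt w+O(1)\quad(w\to\infty),\qquad
\frac{\pi y_1}{\phi}=\frac1w+\frac{\epsilon}{\sqrt w}+O(1)\quad(w\to0).$$
By Lemma \ref{polygon}(b), the zero-free function $b^0=\cH(\phi)e^{1/w-\alpha w}$ tends to $0$ at $0$ and to $\infty$ at $\infty$. It is positive on $(0,\infty)$.

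Define $b(h(z))=b^0(h(\rho z))$. For all $\rho<1$ close to $1$, the modulus of $be^{\alpha w-1/w}$ exceeds $2$ on a fixed neighbourhood of $\infty$ in $\overline\HH$, and is less than $|e_1|/2$ on a fixed neighbourhood of $0$. Elsewhere this function converges uniformly to $\cH(\phi)$. Thus $b$ has the stated properties for $\rho$ close to $1$.
\end{proof}

\begin{lem}\label{approx}
Let $R,D\ge1$ and $0<\sigma<1$. Let $p$ be real and holomorphic, with $|p|\le D$, in $|z|<1+1/R$. For every positive integer $T$ there is a real polynomial $B$ of degree at most $C_\sigma RD$ such that $B^T=e^{p+\mathcal E}$, with $|\mathcal E|\le\sigma$, for $|z|\le1+1/(2R)$.
\end{lem}

\begin{proof}
The function $e^{p/T}-1$ is bounded by $De^D/T$. Let $B-1$ be the de la Vall\'ee Poussin mean of its Taylor series that has degree less than $2n$ and preserves the terms of degree at most $n$. This mean has operator norm at most $3$. So $B-e^{p/T}$ is bounded by $4De^D/T$ in $|z|<1+1/R$, and it vanishes to order $n$ at $0$. By the Schwarz lemma,
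$$|Be^{-p/T}-1|\le\frac{4D}{T}e^{2D-n/(4R)}\qquad\text{for }|z|\le1+\frac1{2R}.$$
This is at most $\sigma/(2T)$ once $n\ge4R(3D+\log(8/\sigma))$.
\end{proof}

The final factor is the extremal polynomial of Lemma \ref{schur}. For an integer $m\ge2$ and $0<t\le1$, define real polynomials of degree less than $m$ by
$$\begin{pmatrix}U\\V\end{pmatrix}=\mathbf X^m\begin{pmatrix}1\\0\end{pmatrix},\qquad
\mathbf X=\begin{pmatrix}\cosh t&z\sinh t\\ \sinh t&z\cosh t\end{pmatrix}.$$

\begin{lem}\label{peak}
Put $a=mt$.

\textup{(a)} $U(1)=\cosh a$, and $|U|\ge1$ on $\overline\D$.

\textup{(b)} There is an absolute $c>0$ such that, for $|\theta|\le\pi$,
$$\log\frac{|U(e^{i\theta})|}{U(1)}\le-\min\Bigl(\frac12\log\cosh a,\ c\,\frac{\tanh^2a}{1+a^2}\,m^2\theta^2\Bigr).$$

\textup{(c)} Let $z\in\overline\D$ and $s=|1-z|$. If $mt^2\le Ks$ and $t/s$ is sufficiently small, then
$$U(z)=\exp\bigl(\tfrac12mt^2h(z)\bigr)\bigl(1+O_K(t^2/s^2)\bigr).$$
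\end{lem}

\begin{proof}
(a) At $z=1$ use the addition formulas. One application of $\mathbf X$ changes $|U|^2-|V|^2$ into $|U|^2-|z|^2|V|^2$. So $|U|^2-|V|^2\ge1$ on $\overline\D$, with equality on the circle.

(b) At $z=e^{i\theta}$ the matrix $e^{-i\theta/2}\mathbf X$ has determinant $1$ and trace $2x$, where $x=\cosh t\cos\frac\theta2$. Hence $|V|=|\mathsf U_{m-1}(x)|\sinh t$, where $\mathsf U_{m-1}$ is the Chebyshev polynomial of the second kind. Its largest zero is $x_1=\cos\frac\pi m$.

If $0\le x\le x_1$, then $|V|\le\sinh t/\sin\frac\pi m\le\frac m2\sinh t\le\sinh\frac a2$. Therefore $|U|^2\le\cosh^2\frac a2\le\cosh a$.

If $x>x_1$, all linear factors of $\mathsf U_{m-1}$ are positive and increasing in $x$. The factor $x-x_1$ alone gives $|V|\le(1-y)\sinh a$, where
$$y=\frac{\cosh t-x}{\cosh t-x_1}\ge\frac{c\,\theta^2}{t^2+m^{-2}} .$$
Then $|U|^2\le(1-y\tanh^2a)\cosh^2a$, as required.

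(c) The eigenvalues of $\mathbf X/\cosh t$ are $1+x$ and $z-x$, where $x$ now denotes the small root of $x(1-z+x)=z\tanh^2t$. Thus $x=\frac{zt^2}{1-z}(1+O(t^2/s^2))$ and $m|x|=O_K(1)$. We have
$$\frac{U(z)}{\cosh^mt}=\frac{(1-z+x)(1+x)^m+x(z-x)^m}{1-z+2x}
=\exp\Bigl(\frac{mzt^2}{1-z}\Bigr)\bigl(1+O_K(t^2/s^2)\bigr).$$
It remains to note that $\cosh^mt=e^{mt^2/2}(1+O_K(t^2))$ and $\frac12+\frac z{1-z}=\frac12h(z)$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{mainthm}
Fix $k\ge1$, and let $\mu_1<\cdots<\mu_k<-1$. As $\mu_k\to-\infty$, both $N_T(\bmu)$ and $N_T^*(\bmu)$ are asymptotic to \eqref{main}, uniformly in $T\ge2$ and in $\mu_1,\dots,\mu_{k-1}$. If also $\mu_j/\mu_{j+1}\to\infty$ for every $j<k$, then both are asymptotic to \eqref{explicit}, uniformly in $T\ge2$.
\end{thm}

\begin{proof}
It suffices to show that every sequence of data $(T,\bmu)$ with $L\to\infty$ has a subsequence along which the conclusions hold. We may therefore assume that $T$ is a constant $T_*$ or tends to $T_*=\infty$, and that each ratio $\mu_j/\mu_{j+1}=e_{j+1}/e_j$ converges in $[1,\infty]$. All limits are taken along this sequence, and we discard finitely many terms when needed.

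\emph{Step 1: clusters.} Cut $E$ at the gaps where the ratio tends to infinity. This gives $r$ clusters, numbered by increasing modulus. Let $c_i$ be the largest modulus in the $i$-th cluster, so that $c_r=1$ and $\Lambda_i:=\log(c_{i+1}/c_i)\to\infty$. After division by $c_i$, the $i$-th cluster converges to a finite set $E_i\subset[-1,0)$ containing $-1$.

Let $\cH_1$ be the covering of Section 2 for $(E_1,T_*)$. For $i\ge2$, let $\cH_i$ be the covering for $(E_i,\infty)$. Write $Y_i$ for the number $y_1$ belonging to $\cH_i$, and $\tau_0$ for the constant of Lemma \ref{walls}(a) belonging to $\cH_1$. We claim that
\begin{equation}\label{taustar}
T\kappa\le(1+o(1))\tau^*,\qquad\text{where}\quad\tau^*=\tau_0\prod_{i=1}^{r-1}\frac{\pi^3Y_{i+1}}{4\Lambda_i^2}.
\end{equation}

We estimate each factor $\tanh^2(\delta_j/2)$ in Lemma \ref{polygon}(a). For the gap after the $i$-th cluster, \eqref{collar} bounds it by $(1+o(1))\pi^4/(4\Lambda_i^2)$. For a gap whose ratio tends to $1$, we bound it by $1$.

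The other gaps correspond bijectively to the gaps of the sets $E_i$. Take such a gap, and let $\Gamma$ be the corresponding common perpendicular in the polygon of $\cH_i$. On any fixed hyperbolic disc containing $\Gamma$, the function $c_i\cH_i$ has a holomorphic $T$-th root and eventually omits $E$. Apply Lemma \ref{polygon}(d) and let the disc exhaust $\HH$. This shows that $\limsup\delta_j$ is at most the length of $\Gamma$. The gaps within the $i$-th cluster thus contribute at most $(1+o(1))Y_i/\pi$ in total. Multiplying these bounds gives \eqref{taustar}.

\emph{Step 2: a model function.} Fix $\epsilon,\rho\in(0,1)$. Constants may now depend on these numbers and on the limits in Step 1. Take $b_1,\alpha_1$ from Lemma \ref{walls}(a) for $(E_1,T_*)$. For $i\ge2$, take $b_i,\alpha_i$ from Lemma \ref{walls}(b) for $E_i$. Put $\beta_1=b_1(1)$ and $\beta_i=b_i(\infty)$ for $i\ge2$. To cross the gaps we use
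$$\psi(w)=\frac12+\frac{1}{2\arctan\rho}\arctan\Bigl(\rho\,\frac{w-1}{w+1}\Bigr).$$
This function is real and holomorphic near $\overline\HH\cup\{\infty\}$. We have $0\le\Re\psi\le1$ on $\overline\HH$, since $|\Re\arctan u|\le\arctan|u|$ in $\D$. Moreover
$$\psi(1/w)=1-\psi(w),\qquad\psi(w)=\gamma w+O(w^2),\qquad\gamma=\frac{\rho}{(1+\rho^2)\arctan\rho}.$$

Set $R_1=1$ and, for $i<r$,
$$D_i=\log\frac{c_{i+1}b_{i+1}(0)}{c_i\beta_i}=\Lambda_i+O(1),\qquad
M_i=\frac{\gamma D_iR_i}{\alpha_i},\qquad R_{i+1}=\gamma D_iM_i .$$
Finally put $R=R_r$ and
\begin{equation}\label{tau}
\tau=\frac{\alpha_r}{R}=\alpha_1\prod_{i=1}^{r-1}\frac{\alpha_{i+1}}{\gamma^2D_i^2}.
\end{equation}
With $w=h(z)$, define
$$G(z)=c_1b_1(z)\prod_{i=1}^{r-1}e^{D_i\psi(w/M_i)}\,\frac{b_{i+1}(w/R_{i+1})}{b_{i+1}(0)} .$$
We claim that there are constants $K>1$ and $0<\sigma<1$ such that, for $z\in\overline\D$ and $|\xi|\le\sigma$,
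\begin{equation}\label{robust}
e^{\xi}G e^{\tau w}\notin E\ \text{ if }|w|\le KR,\qquad |e^\xi G|>1\ \text{ if }|w|\ge KR .
\end{equation}

The scales were chosen so that, on $\overline\HH$,
\begin{align*}
D_i\psi(w/M_i)&=\frac{\alpha_iw}{R_i}\Bigl(1+O\bigl(\min(1,|w|/M_i)\bigr)\Bigr),\\
D_i\psi(w/M_i)&=D_i-\frac{R_{i+1}}{w}\Bigl(1+O\bigl(\min(1,M_i/|w|)\bigr)\Bigr).
\end{align*}
Also $b_1(z)=\beta_1+O(1/|w|)$, and for $i\ge2$ the value $b_i(w/R_i)$ is both $b_i(0)+O(|w|/R_i)$ and $\beta_i+O(R_i/|w|)$. The constants in $G$ telescope, because $c_i\beta_ie^{D_i}=c_{i+1}b_{i+1}(0)$. There are three kinds of region.

If $|w|\ge KR$, then $G=\beta_r(1+O(1/K))$, and $\beta_r>1$.

If $KR_i\le|w|\le R_{i+1}/K$, then
$$Ge^{\tau w}=c_i\beta_ie^{D_i\psi(w/M_i)}(1+O(1/K)).$$
The modulus of the main term lies between $c_i\beta_i$ and $c_{i+1}b_{i+1}(0)$. Recall that $\beta_i>1$, and that $b_{i+1}(0)$ is less than the modulus of every point of $E_{i+1}$. The implied constants do not depend on $K$. Fixing $K$ large thus gives \eqref{robust} in these two kinds of region, for small $\sigma$.

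If $R_i/K\le|w|\le KR_i$ with $i\ge2$, then
$$Ge^{\tau w}=c_i\,b_i(w/R_i)\,e^{\alpha_iw/R_i-R_i/w}(1+o(1)).$$
Similarly $Ge^{\tau w}=c_1b_1(z)e^{\alpha_1w}(1+o(1))$ for $|w|\le K$. By Lemma \ref{walls}, the main term divided by $c_i$ lies in a fixed compact set disjoint from $E_i$. For $i\ge2$ this set does not contain $0$. After division by $c_i$, the earlier clusters tend to $0$ and the later ones to $\infty$. This proves \eqref{robust}.

\emph{Step 3: passing to a polynomial.} For $M\ge1$, the map $h^{-1}(h(z)/M)$ is the automorphism of $\D$ that fixes $\pm1$ and vanishes at $(M-1)/(M+1)$. Its derivative is $O(M)$ for $|z|\le1+1/M$. So a fixed function holomorphic near $\overline\HH\cup\{\infty\}$, evaluated at $w/M$, is holomorphic and uniformly bounded for $|z|<1+c/M$.

Apply Lemma \ref{approx}, with error $\sigma/(4r)$, to each exponent $D_i\psi(w/M_i)$ and $\log(b_{i+1}(w/R_{i+1})/b_{i+1}(0))$. If $T_*=\infty$, apply it also to $\log(b_1/z)$. If $T_*$ is finite, $b_1/z$ is already the $T$-th power of a fixed polynomial. Each degree is $O(R)$, since $D_iM_i=R_{i+1}/\gamma$. Multiplying these polynomials and $c_1^{1/T}$, we obtain a real polynomial $B$ of degree $O(R)$ with
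$$b:=zB^T=Ge^{\mathcal E},\qquad|\mathcal E|\le\sigma/2\quad\text{for }|z|\le1+c/R .$$
In particular $b(1)>1$.

After decreasing $c$, Cauchy's estimate shows that $D_i\psi(w/M_i)$ has derivative $O(R)$ with respect to $z$ on this disc. Its real part is therefore at most $D_i+O(1)$ there, and hence $|b|\le C$ there. Thus $b(e^{i\theta})b(e^{-i\theta})$ is even, holomorphic, and bounded in a strip $|\Im\theta|<c'/R$. It follows that, for real $\theta$,
\begin{equation}\label{flat}
\log\frac{|b(e^{i\theta})|}{b(1)}\le C\min(1,R^2\theta^2).
\end{equation}

\emph{Step 4: the final factor.} Define $a>0$, $m$ and $t$ by
$$b(1)\cosh^Ta=e^L,\qquad m=\Bigl\lceil\frac{Ta^2}{2\tau}\Bigr\rceil,\qquad t=\frac am .$$
Then $a\le A$, and
$$m\tau\ge T\log\cosh a=L-O(1),\qquad \tau\Bigl(1-\frac1m\Bigr)\le\frac{Tmt^2}2\le\tau .$$
As $\tau$ is bounded, $m\to\infty$ and $t\to0$. Let $U$ be the polynomial of Lemma \ref{peak}, and put $Q=BU$. Then $F=zQ^T=bU^T$ and $F(1)=|\mu_k|$.

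If $|w|\ge KR$, then $|F|\ge|b|>1$ by \eqref{robust}. If $|w|\le KR$, then $s=|1-z|=2/|1+w|\ge c\tau$. So $mt^2=O(s)$ and $Tt^2/s^2=O(1/(m\tau))=o(1)$. Lemma \ref{peak}(c) gives $U^T=e^{\tau w}(1+o(1))$ uniformly for these $z$, and \eqref{robust} gives $F(z)\notin E$. Hence \eqref{crit} holds.

Next, $T\tanh^2a=T(1-e^{-2(L-O(1))/T})\ge c$. Since $\log\cosh a\le Ca^2/(1+a)$, we also have $m/(1+a)\ge cL/\tau\ge c'LR$. Lemma \ref{peak}(b) now yields
$$T\log\frac{|U(e^{i\theta})|}{U(1)}\le-c\min(L,L^2R^2\theta^2),\qquad|\theta|\le\pi .$$
For large $L$ this outweighs \eqref{flat}, so $|F|\le F(1)$ on $\overline\D$. Because $R=O(1/\tau)$ and $TA^2\ge2L$, we conclude that
$$N_T^*(\bmu)\le m+O(R)\le(1+o(1))\frac{TA^2}{2\tau}.$$

\emph{Step 5: comparison of the bounds.} By \eqref{tau},
$$\frac{\tau}{\tau^*}\longrightarrow(1-\epsilon)\Bigl(\frac{2}{\pi\gamma(1+\epsilon)}\Bigr)^{2(r-1)} .$$
This limit tends to $1$ as $\epsilon\to0$ and $\rho\to1$, since $\gamma\to2/\pi$. Together with Theorem \ref{lower} and \eqref{taustar}, we obtain
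$$(1-o(1))\frac{A^2}{2\kappa}\le N_T(\bmu)\le N_T^*(\bmu)\le(1+o(1))\frac{TA^2}{2\tau^*}\le(1+o(1))\frac{A^2}{2\kappa}.$$
This proves the first assertion. If all ratios tend to infinity, then $r=k$, $Y_i=\pi$, and $\Lambda_i=\log(\mu_i/\mu_{i+1})$. In that case $TA^2/(2\tau^*)$ is asymptotic to \eqref{explicit}, which proves the second.
\end{proof}

\section{Stabilization of long cycles}

We now let the multipliers grow exponentially with the period, as they do along the cycles of a hyperbolic system.

\begin{cor}
Fix $\chi_1>\cdots>\chi_k>0$. Consider a sequence of $T$-cycles, with $T\to\infty$, whose multipliers outside $\D$ are negative numbers $\mu_1,\dots,\mu_k$ satisfying $T^{-1}\log|\mu_j|\to\chi_j$. Whatever the multipliers in $\D$ may be, the least depth that stabilizes the cycle is asymptotic to
$$\frac{4^{k-1}}{\pi^{4k-2}}\,\arccosh^2(e^{\chi_k})\prod_{j=1}^{k-1}(\chi_j-\chi_{j+1})^2\cdot T^{2k-1}.$$
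\end{cor}

\begin{proof}
Apply the second part of Theorem \ref{mainthm}, using $\cot\frac\pi{2T}\sim2T/\pi$ and $\log(\mu_j/\mu_{j+1})\sim(\chi_j-\chi_{j+1})T$.
\end{proof}

The sign hypothesis in the corollary is necessary. If the multipliers of a real cycle outside $\D$ have distinct moduli, they are real. As observed in \cite{dhks}, a multiplier $\mu\ge1$ admits no real gains, because $p_\mu(1)\le0$.

For example, a $T$-cycle of $f(x)=4x(1-x)$ with multiplier $-2^T$ has least depth asymptotic to
$$\pi^{-2}\log^2(2+\sqrt3)\;T\approx0.176\,T .$$
Each further distinct positive exponent multiplies the order of the depth by $T^2$.

Gains that serve the whole interval $(\mu_1,1)$ are far more expensive. The sharp bound of \cite{dhkks} for $T=1$, applied to the polynomial $zq(z)^T$, shows that they require $NT\ge c|\mu_1|^{1/2}$. Their depth is therefore exponential in $T$, whereas gains fitted to the spectrum have polynomial depth.

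We also note that $N_T(\bmu)$ is finite for every $T\ge2$ and all $\mu_1<\cdots<\mu_k<-1$. By Theorem \ref{mainthm}, some $q$ serves $M\bmu$ when $M$ is large. Choose $x\in(0,1)$ with $xq(x)^T=1/M$. Then $q(xz)/q(x)$ serves $\bmu$.

\section{Conclusions and Future Directions}

For a fixed number of large negative multipliers, we have found asymptotically the least depth at which the criterion of \cite{dhks} can be met, uniformly over all periods $T\ge2$. The answer \eqref{main} is the product of a factor determined by the period and the weakest instability, and one factor for each gap in the unstable spectrum.

The result does not give the exact value of $N_T(\bmu)$. The lower bound has an explicit error term and is uniform in $k$, but our upper bound has neither property. The gains we construct are real, and we have not shown that they can be taken nonnegative, which would let the control preserve a convex invariant set of $f$. Nonreal unstable multipliers are also not covered. This suggests the following.

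\medskip
\noindent{\bf Problem:} Does Theorem \ref{mainthm} remain true when the gains are required to be nonnegative? What replaces \eqref{main} when the unstable spectrum contains pairs of complex conjugate multipliers?

\begin{thebibliography}{99}

\bibitem{cr} A. C\'ordova and S. Ruscheweyh, \emph{On maximal polynomial ranges in circular domains}, Complex Variables Theory Appl. 10 (1988), 295--309.

\bibitem{dhkks} D. Dmitrishin, P. Hagelstein, A. Khamitova, A. Korenovskyi, and A. Stokolos, \emph{Fej\'er polynomials and control of nonlinear discrete systems}, Constr. Approx. 51 (2020); arXiv:1804.04537.

\bibitem{dhks} D. Dmitrishin, P. Hagelstein, A. Khamitova, and A. Stokolos, \emph{On the stability of cycles by delayed feedback control}, Linear Multilinear Algebra 64 (2016), 1538--1549; arXiv:1501.04573.

\bibitem{dst} D. Dmitrishin, A. Stokolos, and M. Tohaneanu, \emph{Searching for cycles in non-linear autonomous discrete dynamical systems}, New York J. Math. 25 (2019), 603--626.

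\bibitem{kh} A. Khamitova, \emph{Characteristic polynomials for a cycle of non-linear discrete systems with time delays}, Vestn. St.-Peterbg. Univ. Ser. 10 Prikl. Mat. Inform. Protsessy Upr. (2016), no. 4, 104--115.

\bibitem{kr} D. Kraus and O. Roth, \emph{The theorems of Schottky and Landau for analytic functions omitting the $n$-th roots of unity}, arXiv:1405.0383.

\bibitem{morgul} \"O. Morg\"ul, \emph{On the stability of delayed feedback controllers}, Phys. Lett. A 314 (2003), 278--285.

\bibitem{ogy} E. Ott, C. Grebogi, and J. A. Yorke, \emph{Controlling chaos}, Phys. Rev. Lett. 64 (1990), 1196--1199.

\bibitem{pyragas} K. Pyragas, \emph{Continuous control of chaos by self-controlling feedback}, Phys. Lett. A 170 (1992), 421--428.

\bibitem{sol} A. Solyanik, \emph{A-stabilization and the ranges of complex polynomials on the unit disk}, arXiv:1701.04784.

\end{thebibliography}

\end{document}
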